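# Does In-Context Autoregressive Learning Need Commuting Context Matrices?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sander et al. (2024) proved that an optimal one-layer linear Transformer predicts the process $s_{t+1}=Ws_t$ by one step of gradient descent. Their result assumes commuting unitary matrices $W$, a single head, and weight blocks that are multiples of the identity. We remove these three restrictions. For a Haar unitary $W$ and a uniform first token, we show that a gradient step is the unique optimal single-head predictor, in every dimension $d$ and for every context length. Its step size and loss are explicit. Each additional head strictly lowers the loss until there are exactly $d^2$ heads, and the optimum is then a gradient step with a trace correction. For an arbitrary first token, including a fixed one, the gradient step is optimal up to $O(1/d)$, uniformly in the context length and the number of heads. This order is sharp. We also determine the optimal predictors with positional encoding, with and without augmented tokens.

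## 1 Introduction

A causal Transformer trained for next-token prediction can infer from its context the rule that generates a sequence. A simple model of this ability is the autoregressive (AR) process $s_{t+1}=Ws_t$, with a new *context matrix* $W$ for each sequence. Von Oswald et al. (2023b) built a linear attention layer that estimates $W$ by one gradient step on a least-squares objective. Sander et al. (2024, Proposition 2) showed that this construction minimizes the training loss when the matrices $W$ commute and the weights have scalar blocks.

Commutativity gives all sequences a common eigenbasis, in which the process splits into $d$ scalar recursions. Two consecutive tokens then reveal $W$. Without it, the eigenvectors must also be inferred from the context. Sander et al. studied this case numerically and left its theory open. We treat it for unitary matrices, with no constraint on the weights.

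**Our contributions are the following.**

- After discussing earlier work in §2, we reduce the training problem to a rank-constrained least-squares problem in §3.
- In §4.1, we extend the result of Sander et al. to sequences given in an unknown basis, with arbitrary weights and any number of heads. Their proposition follows as a corollary.
- In §4.2, we consider Haar unitary matrices. A gradient step is exactly optimal for one head (Theorem 1). The optimal loss then decreases strictly up to $d^2$ heads (Theorem 2).
- In §4.3, we allow any first token and show that every optimal model is within $O(1/d)$ of the gradient step in mean square (Theorem 3).
- In §5, we solve the problem with a trainable positional encoding. The loss stays above $1/24$ with augmented tokens, and its minimum is $1-1/d$ without them.

All our results concern global minimizers of the population loss. We do not study training dynamics.

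**Notations.** We write $|\cdot|$ for the Euclidean and Frobenius norms, $^*$ for the adjoint, and $U(d)$ for the unitary group. Throughout, $d\ge2$, $T_{\max}\ge 2$ and $D=d(d+1)(d+2)$. An overline denotes the average over $T\in\{2,\dots,T_{\max}\}$. For families $x=(x_T)$ and $x'=(x'_T)$ of random vectors, we set $\langle x,x'\rangle=\overline{\mathbb E\,x_T^*x'_T}$ and $\|x\|^2=\langle x,x\rangle$.

## 2 Background and earlier work

**In-context regression.** For prompts made of independent input-output pairs, linear attention can implement a gradient step (von Oswald et al., 2023a). A possibly preconditioned step is optimal for one layer (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). These analyses use the independence of the inputs and the task, which fails for an AR process.

**Commuting context matrices.** Sander et al. (2024) take $W$ diagonal, with independent uniform eigenvalues, and $s_1=1_d$. Zheng et al. (2024) keep this law for $W$. For suitable random first tokens, they prove that gradient flow from a diagonal initialization converges to the gradient step. They also show that this step does not recover the process from a Gaussian first token, and that unconstrained training need not produce a plain gradient step when $s_1=1_d$.

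**General dynamics.** Sander and Peyré (2025) construct deep Transformers that predict sequences with a general orthogonal $W$. For noisy stable systems, Cole et al. (2025) give a deep construction and a one-layer lower bound in dimension one. These works do not identify the minimizers of the training loss. Vladarean et al. (2026) find the optimal linear attention layer for noisy observations of a system driven by Gaussian noise, and show that it is a gradient step. Their data model differs from ours. We know of no characterization of the minimizers for Haar context matrices.

**Tools.** Symmetry reductions appear in most of the one-layer analyses above. In particular, Lemma 1 is a matrix form of the phase cancellation used by Sander et al. Viewing multi-head linear attention as a linear model in a larger space is an idea used by Yau et al. (2024). Comparing a gradient with a singular value to certify optimality under a rank constraint is standard (see Ha et al., 2020). Our moment computations rely on the cumulant formula of Soshnikov (2000).

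## 3 Linear attention for non-commuting AR processes

**Token encoding.** Let $W\in U(d)$ and a unit vector $s_1\in\mathbb C^d$ be random, and let $s_t=W^{t-1}s_1$. The augmented tokens are $e_t=(0,s_t,s_{t-1})$. As in the computations of Sander et al., $s_0=W^{-1}s_1$. Their tokens have norm $\sqrt d$, so our step sizes must be divided by $d$ for comparison with theirs.

**Model and loss.** The model with $H$ heads is

$$
\mathcal T_\theta(e_{1:T})=\Big(e_T+\sum_{h=1}^H\sum_{t=1}^T (e_t^*A^he_T)\,B^he_t\Big)_{1:d},\tag{1}
$$

where $A^h$ and $B^h$ are arbitrary complex $3d\times3d$ matrices. The three theorems below also hold for real weights, with the same proofs. Omitting the index $T$, set

$$
G=\sum_{t=1}^Ts_ts_{t-1}^*,\qquad y=s_{T+1},\qquad f=Gs_T,\qquad g=(\operatorname{tr}G)\,s_T .
$$

The training loss is $\ell(\theta)=\|\mathcal T_\theta-y\|^2$, and $\ell_H$ is its infimum over models with $H$ heads.

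**In-context mapping.** Following Sander et al., when the output has the form $\Gamma s_T$, we call the estimate $\Gamma$ of $W$ the *in-context mapping*. One gradient step of size $\eta$ from $0$ on the objective $V\mapsto\frac12\sum_{t=1}^T|s_t-Vs_{t-1}|^2$ gives $\Gamma=\eta G$. The best step size and its loss are

$$
\eta^*=\frac{\langle f,y\rangle}{\|f\|^2},\qquad \ell_{\rm GD}=\|y-\eta^*f\|^2 .
$$

Except in §4.3, we replace commutativity by the following assumption.

**Assumption 1 (No preferred basis).** For all $U\in U(d)$ and $|z|=1$, the pair $(zUWU^*,Us_1)$ has the same law as $(W,s_1)$.

We use two examples, in which the context matrices do not commute.

- The *rotated law*: $W=U\operatorname{diag}(\lambda)U^*$ and $s_1=U1_d/\sqrt d$. Here $U$ is Haar, the $\lambda_i$ are uniform on the unit circle, and all are independent.
- The *Haar law*: $W$ is Haar on $U(d)$, and $s_1$ is independent of $W$ and uniform on the sphere.

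Let $A_3^h$ be the $(3,2)$ block of $A^h$ and $B_1^h$ the $(1,2)$ block of $B^h$. Define a $d^2\times d^2$ matrix $X(\theta)$ and a linear map $\Phi$ by

$$
X(\theta)_{ij,kl}=\sum_h(B_1^h)_{ij}(A_3^h)_{kl},\qquad \Phi(X)_i=\sum_{j,k,l}X_{ij,kl}\,G_{jk}\,(s_T)_l .
$$

Thus $\Phi(X(\theta))=\sum_hB_1^hGA_3^hs_T$.

**Lemma 1.** *If $(zW,s_1)$ has the law of $(W,s_1)$ for all $|z|=1$, then*

$$
\ell(\theta)=\|y-\Phi(X(\theta))\|^2+\|\mathcal T_\theta-\Phi(X(\theta))\|^2,\qquad \ell_H=\inf_{\operatorname{rank}X\le H}\|y-\Phi(X)\|^2 .
$$

The proof is in Appendix A.1.

## 4 In-context mapping as a gradient step

### 4.1 Independent eigenvalues

**Proposition 1 (Unknown basis).** *Under Assumption 1 and for $H\ge d^2$, the minimizers of $\ell$ are the parameters whose output is the orthogonal projection of $y$ onto $\operatorname{span}(f,g)$. Under the rotated law and for every $H\ge1$, they are the parameters whose output is $\eta^*Gs_T$, where*

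$$
\frac{\eta^*}{d}=\frac{\sum_{T=2}^{T_{\max}}T}{\sum_{T=2}^{T_{\max}}(T^2+(d-1)T)} .
$$

The proof is in Appendix A.2. A model with scalar blocks commutes with changes of basis, so it has the same loss under the rotated law and under the diagonal law of Sander et al. Proposition 1 therefore implies their Proposition 2, with the same step size.

### 4.2 Haar context matrices

Under the Haar law, the eigenvalues repel each other and $s_1$ has unequal weights on the eigenvectors. Set $m_k=\min(k,d)$ and

$$
a_T=\sum_{k=1}^Tm_k,\qquad b_T=\sum_{k=1}^T(T-k)m_k,
$$

$$
Y=(d+2)(Td+a_T),\qquad F=Td(d+2T)+(d+2)a_T+8b_T .
$$

**Theorem 1 (One head).** *Consider the Haar law and $H=1$. For every $d\ge2$ and $T_{\max}\ge2$, a parameter $\theta$ minimizes $\ell$ if and only if $\mathcal T_\theta(e_{1:T})=\eta^*Gs_T$ almost surely for all $2\le T\le T_{\max}$. At every minimizer, $A_3$ and $B_1$ are multiples of the identity. Moreover,*

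$$
\eta^*=\frac{\overline Y}{\overline F},\qquad \ell_1=\ell_{\rm GD}=1-\frac{\overline Y^{\,2}}{D\,\overline F}.
$$

*As $T_{\max}\to\infty$, one has $\eta^*\sim\frac{d+2}{2T_{\max}}$ and $\ell_1\to\frac{d}{2(d+1)}$.*

The proof rests on the following bound, established in Appendix A.4.

**Lemma 2 (Strong convexity).** *Under the Haar law, $\mathbb E|\Phi(X)|^2\ge \frac{T^2}{dD}|X|^2$ for all $T\ge2$ and all $X$.*

*Proof sketch for Theorem 1.* At the gradient step, the derivative of the loss in $X$ is nonzero, but it only involves the product of the traceless parts of $B_1$ and $A_3$. A rank-one matrix must move away from the gradient step to exploit this derivative. By Lemma 2, such a move always costs more than it gains. The full proof is in Appendix A.5.

**Theorem 2 (Several heads).** *Under the Haar law, for every $d\ge2$ and $T_{\max}\ge2$,*

$$
\ell_1>\ell_2>\dots>\ell_{d^2}=\ell_H\qquad\text{for all }H\ge d^2 .
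$$

*For $H\ge d^2$, every minimizer has output $\Gamma s_T$ with*

$$
\Gamma=\alpha G+\beta(\operatorname{tr}G)I,\qquad 0<-\beta<\alpha,
$$

*where $(\alpha,\beta)$ solves the explicit $2\times2$ system (9). As $T_{\max}\to\infty$,*

$$
\ell_{d^2}\to\frac14+\frac{3d(d-1)}{4(3d^2+4d+2)} .
$$

The proof is in Appendix A.6. For instance, $d=T_{\max}=2$ gives $\eta^*=7/11$ and $\ell_1=17/66$, while $(\alpha,\beta)=(3/4,-1/8)$ and $\ell_4=1/4$. Under the rotated law, by contrast, additional heads bring no gain.

### 4.3 Arbitrary first token

Sander et al. start every sequence with the same token. The weights can then use this direction, and Assumption 1 fails. The next result covers this case.

**Theorem 3 (Any first token).** *There is an absolute constant $C$ with the following property. Let $W$ be Haar on $U(d)$, and let $s_1$ be any unit vector independent of $W$, for example $1_d/\sqrt d$. Then $\eta^*$ and $\ell_{\rm GD}$ are given by the formulas of Theorem 1. For all $d$, $T_{\max}$ and $H$,*

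$$
\ell_{\rm GD}-\frac Cd\le\ell_H\le\ell_{\rm GD}.
$$

*Every $\theta$ with $\ell(\theta)\le\ell_{\rm GD}$ satisfies $\|\mathcal T_\theta-\eta^*f\|^2\le4C/d$. The order $1/d$ cannot be improved.*

The proof is in Appendix A.7. For comparison, $\|\eta^*f\|^2$ is of order $T_{\max}/(d+T_{\max})$. The relative squared distance from an optimal model to the gradient step is therefore $O(1/d+1/T_{\max})$.

## 5 In-context mapping with positional encoding

**Augmented tokens.** We now multiply the term of index $t$ in (1) by a trainable real weight $P_{T,t}$, which may depend on the head. Such weights produce a gradient step on a weighted objective, as gates do in regression (Li et al., 2025).

**Proposition 2 (Weighted gradient step).** *Under the Haar law, the minimal loss with positional encoding does not depend on $H$. One head attains it, with $\Gamma=\sum_tP_{T,t}s_ts_{t-1}^*$. The weights $p_k=P_{T,T+1-k}$ solve $\sum_{l=1}^TM_{kl}p_l=M_{kk}$ for $1\le k\le T$, where*

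$$
M_{kk}=\frac{d+m_k}{d(d+1)},\qquad M_{kl}=M_{lk}=\frac{2(d+m_k+m_{l-k})}{D}\quad(k<l).\tag{2}
$$

*At every position $T$, the mean squared error is at least $\frac{d^3}{(6d+4)(d+1)(d+2)}\ge\frac1{24}$.*

The proof is in Appendix A.8. This error is due to the architecture, since the context almost surely determines $W$ once $T\ge d$.

**Non-augmented tokens.** Sander et al. also study the model

$$
\sum_{h=1}^H\sum_{t=1}^TP_{T-1,t}\,\big((A^hs_{T-1})^*s_t\big)\,B^hs_t,\tag{3}
$$

and show that $d$ diagonal heads reach zero loss for commuting matrices. This relies on the common eigenbasis.

**Proposition 3 (No gain from heads).** *Under Assumption 1, the minimal loss of (3) over arbitrary weights is $1-\mathbb E|s_1^*s_2|^2$, for every $H\ge1$. It is attained by $\Gamma=(s_{T-1}^*s_T)I$. Under the rotated and Haar laws, it equals $1-1/d$.*

The proof is in Appendix A.9. The result is in line with the observation of Sander et al. that, for general orthogonal matrices, adding heads alone brings little gain.

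## Conclusion

Neither commutativity nor a scalar parametrization is needed for one gradient step to be the optimal single-head predictor of a unitary AR process. Under the Haar law, more heads improve on this step, but the full improvement takes $d^2$ heads and is $O(1/d)$. Long contexts and positional encoding do not bring the error to zero.

**Future work.** For a fixed first token, we identify the optimal predictor only up to $O(1/d)$. Its exact coefficients remain to be computed. Haar matrices on the real orthogonal group and the convergence of gradient flow are also not covered here.

## A Proofs

Let $u_k=s_1^*W^ks_1$ for $k\in\mathbb Z$, so that $s_i^*s_j=u_{j-i}$. Then

$$
f=\sum_{k=1}^Tu_ks_{T+1-k},\qquad g=Tu_1s_T.
$$

For $k,l\ge0$, let $M_{kl}=\mathbb E\,u_{-k}u_lu_{k-l}$. In particular $M_{kk}=M_{0k}=\mathbb E|u_k|^2$. Expanding gives

$$
\mathbb Ef^*y=\sum_{k=1}^TM_{kk},\quad \mathbb Eg^*y=TM_{11},\quad \mathbb E|f|^2=\sum_{k,l=1}^TM_{kl},\quad \mathbb Ef^*g=T\sum_{k=1}^TM_{k1}.\tag{4}
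$$

We use the first fundamental theorem of invariant theory (Goodman and Wallach, 2009). It states that the $U(n)$-invariant tensors in a product of copies of $\mathbb C^n$ and of its dual are spanned by the complete pairings of vector indices with dual indices.

### A.1 Proof of Lemma 1

A pair $(z,U)$ acts on families of functions of $(W,s_1)$ by

$$
x_T(W,s_1)\mapsto z^{-T}U^*x_T(zUWU^*,Us_1).
$$

This action fixes $y$. If a compact group of such pairs preserves the law of $(W,s_1)$, averaging over the group is an orthogonal projection that fixes $y$. Hence averaging a predictor cannot increase its loss.

The output (1) is a sum of terms $Bs_{t-i}s_{t-j}^*As_{T-k}$, where $i,j,k\in\{0,1\}$ and $A,B$ are blocks. Replacing $W$ by $zW$ multiplies such a term by $z^{T-1-i+j-k}$. The exponent equals $T$ only for $(i,j,k)=(0,1,0)$. Averaging over $z$ therefore maps $\mathcal T_\theta$ to $\Phi(X(\theta))$, and Pythagoras' theorem gives the first identity.

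Every $X$ of rank at most $H$ equals $X(\theta)$ for some $\theta$ whose other blocks vanish. For this $\theta$, $\mathcal T_\theta=\Phi(X)$. The second identity follows. ∎

### A.2 Proof of Proposition 1

A change of basis acts unitarily on $X$, through $(B,A)\mapsto(U^*BU,U^*AU)$. The invariant matrices are spanned by

$$
J_{ij,kl}=\delta_{ij}\delta_{kl},\qquad K_{ij,kl}=\delta_{il}\delta_{jk},
$$

and $\Phi(J)=f$, $\Phi(K)=g$. By averaging, the projection of $y$ onto the range of $\Phi$ lies in $\operatorname{span}(f,g)$. Lemma 1 gives the first claim.

Under the rotated law, $u_k=d^{-1}\sum_i\lambda_i^k$. For distinct $k,l\ge1$, we get $M_{kk}=1/d$ and $M_{kl}=1/d^2$. By (4),

$$
\mathbb Ef^*y=\mathbb Eg^*y=T/d,\qquad \mathbb E|f|^2=\mathbb Ef^*g=T(T+d-1)/d^2.
$$

This gives the value of $\eta^*$, and shows that $y-\eta^*f$ is orthogonal to both $f$ and $g$. The projection is thus $\eta^*f$, which one head realizes. ∎

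### A.3 Moments for Haar matrices

For integers $k_1,\dots,k_p$ with zero sum, let $\pi$ be the largest number of blocks in a partition of this list into blocks with zero sum.

**Lemma 3.** *Let $W$ be Haar and independent of $s_1$. The law of $(u_k)$ does not depend on the law of $s_1$, and the following hold.*

1. *For $k,l\ge1$, $M_{kl}$ is given by (2).*
2. *$|\mathbb E\,u_{k_1}\cdots u_{k_p}|\le C_p\,d^{\pi-p}$, where $C_p$ depends only on $p$.*
3. *If $d$ exceeds an absolute constant, $\mathbb E|u_j|^2|u_k|^2\ge1/(2d^2)$ for all $j,k\neq0$.*

*Proof.* The first assertion follows from the invariance of Haar measure under conjugation. Take $s_1=\xi/|\xi|$ with $\xi$ standard complex Gaussian, and let $U_k=\xi^*W^k\xi$. Then

$$
\mathbb E\,U_{k_1}\cdots U_{k_p}=d(d+1)\cdots(d+p-1)\;\mathbb E\,u_{k_1}\cdots u_{k_p}.
$$

Write $\tau_k=\operatorname{tr}W^k$. By Wick's formula, the joint cumulant of $U_{k_1},\dots,U_{k_p}$ given $W$ is $(p-1)!\,\tau_{k_1+\dots+k_p}$.

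We use formula (2.8) of Soshnikov (2000, arXiv version) in polarized form. The joint cumulant of $\tau_{k_1},\dots,\tau_{k_p}$ vanishes unless $\sum k_i=0$, and then it equals

$$
\sum_{n=1}^p\frac{(-1)^{n-1}}n\sum_{(I_1,\dots,I_n)}\#\{x\in\mathbb Z:\ 0\le x+k_{I_1}+\dots+k_{I_j}<d\ \text{ for }0\le j<n\}.
$$

The inner sum is over ordered partitions of $\{1,\dots,p\}$, and $k_I=\sum_{i\in I}k_i$. For $j,k\ge1$, this gives $\mathbb E|\tau_k|^2=m_k$ and

$$
\mathbb E\,\tau_j\tau_k\tau_{-j-k}=d-(d-j)_+-(d-k)_++(d-j-k)_+=m_j+m_k-m_{j+k}.
$$

Hence $\mathbb E|U_k|^2=d+m_k$ and

$$
\mathbb E\,U_jU_kU_{-j-k}=\mathbb E\,\tau_j\tau_k\tau_{-j-k}+m_j+m_k+m_{j+k}+2d=2(d+m_j+m_k),
$$

which proves item 1.

By the law of total cumulance (Brillinger, 1969), a joint cumulant of the $U_{k_i}$ is the sum, over partitions, of the joint cumulants of the conditional cumulants of the blocks. It therefore vanishes unless $\sum k_i=0$, and its modulus is at most $C_pd$. Expanding moments in cumulants gives item 2.

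In the expansion of $\mathbb E|U_j|^2|U_k|^2$, the pairings contribute at least $d^2$, the fourth cumulant is $O(d)$, and the other terms vanish. This gives item 3. ∎

From now on, write $\nu=T-1$, $a=a_T$, $a'=a_{T-1}$ and $b=b_T$. We have $|G|^2=\sum_{k,l=1}^T|u_{k-l}|^2$ and $\mathbb E|G^*s_T|^2=\sum_{k,l=0}^{\nu}M_{kl}$. Together with (2) and (4), these give $D\,\mathbb Ef^*y=Y$, $D\,\mathbb E|f|^2=F$, and

$$
\begin{aligned}
Y'&:=D\,\mathbb Eg^*y=T(d+1)(d+2),\\
Q&:=D\,\mathbb Ef^*g=T(d+1)(d+2T)+2Ta',\\
N&:=D\,\mathbb E|g|^2=T^2(d+1)(d+2),\\
S&:=D\,\mathbb E|G|^2=Td(d+2)(d+T)+2(d+2)b,\\
S'&:=D\,\mathbb E|G^*s_T|^2=d(d+T)(d+2T)+(3d-2)a'+8b .
\end{aligned}\tag{5}
$$

Since $m_1=1$ and $2\le m_k\le d$ for $k\ge2$,

$$
a\ge2T-1,\qquad b\ge\nu^2\ge T\nu/2,\qquad a'\le1+(T-2)d\le\nu d.\tag{6}
$$

Finally,

$$
Ta'-2b=\sum_{1\le k<l\le\nu}(m_l-m_k)=\sum_{j=1}^{d-1}j(\nu-j)_+\in\Big[\nu-1,\ \frac{(d-1)\nu^2}4\Big].\tag{7}
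$$

### A.4 Proof of Lemma 2

Fix $T$ and let $Z_{jkl}=G_{jk}(s_T)_l$. It suffices to show that $\Sigma=\mathbb EZZ^*\succeq\frac{T^2}{dD}I$. By Assumption 1, $\Sigma$ commutes with the action of $U(d)$ on three-index tensors.

Let $\mathcal C$ be the pair of contractions of $k$ with $l$ and of $k$ with $j$. Then $\mathcal CZ=(f,g)$ and $\mathcal C\mathcal C^*=\left(\begin{smallmatrix}d&1\\1&d\end{smallmatrix}\right)\otimes I$. The range of $\mathcal C^*$ consists of two copies of $\mathbb C^d$. The kernel of $\mathcal C$ is the sum of its parts $E_+$ and $E_-$ that are symmetric and antisymmetric in $(j,l)$, with

$$
\dim E_\pm=\tfrac12d(d\mp1)(d\pm2).
$$

These are the irreducible representations of highest weights $(2,0,\dots,0,-1)$ and $(1,1,0,\dots,0,-1)$, except that $E_-=0$ for $d=2$ (Goodman and Wallach, 2009). By Schur's lemma, $\Sigma$ preserves the range of $\mathcal C^*$ and acts on $E_\pm$ as a scalar $\sigma_\pm$.

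The symmetric and antisymmetric parts of $Z$ have squared norms $\frac12(|G|^2\pm|G^*s_T|^2)$. Their projections onto the range of $\mathcal C^*$ have squared norms $|f\pm g|^2/(2(d\pm1))$. Subtracting and taking expectations gives

$$
dD\,(d^2-1)(d\pm2)\,\sigma_\pm=\Xi_\pm:=(d\pm1)(S\pm S')-(F+N\pm2Q).
$$

It remains to prove three inequalities:

$$
\Xi_+\ge(d^2-1)(d+2)T^2,\qquad \Xi_-\ge(d^2-1)(d-2)T^2\ \ (d\ge3),\qquad \begin{pmatrix}F&Q\\Q&N\end{pmatrix}\succeq T^2\begin{pmatrix}d&1\\1&d\end{pmatrix}.
$$

**Symmetric part.** By (5),

$$
\begin{aligned}
\Xi_+={}&(d^3+4d^2-5d-6)T^2+\big(d^2(d+1)(d+5)-d(3d+2)\big)T+d^3(d+1)\\
&+(2d^2+14d+4)b-4Ta'+(d+1)(3d-2)a'-(d+2)a .
\end{aligned}
$$

We have $a\le3a'$, because $m_T\le2m_{T-1}$. Also $(d+1)(3d-2)\ge3(d+2)$, and $4Ta'\le8db$ by (6). The second line is thus at least $2(d+1)(d+2)b\ge(d+1)(d+2)T\nu$. Therefore

$$
\Xi_+\ge(d^3+5d^2-2d-4)T^2+(d^4+6d^3+d^2-5d-2)T\ge(d^2-1)(d+2)T^2 .
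$$

**Antisymmetric part.** Let $d\ge3$. By (5),

$$
\Xi_-=(d-1)\big[\nu d^2(d+T)+2(d-2)b-(3d-2)a'\big]-(d+2)(T\nu d-T^2+a)+4(Ta'-2b).
$$

If $(m_k)$ is replaced by $(1,2,2,\dots)$, then $(a',a,b)=(2\nu-1,2\nu+1,\nu^2)$, and the right-hand side becomes

$$
(d-2)\big[(d-1)(d+3)\nu^2+d(d^2+2d-4)\nu+3d+1\big].
$$

Restoring the true $(m_k)$ raises $a'$ by some $\varepsilon\le(\nu-1)(d-2)$, raises $b$ by at least $\varepsilon$, and raises $a$ by at most $(\nu-1)(d-2)$. By (7), it does not lower $Ta'-2b$. The expression therefore drops by at most

$$
(d-1)(d+2)\varepsilon+(d+2)(\nu-1)(d-2)\le d(d+2)(d-2)(\nu-1).
$$

Hence

$$
\frac{\Xi_-}{d-2}\ge(d-1)(d+3)\nu^2+d(d-2)(d+3)\nu+d^2+5d+1\ge(d^2-1)(\nu+1)^2 .
$$

The last inequality holds coefficient by coefficient for $d\ge3$.

**Range of $\mathcal C^*$.** Put $j=T-2$ and $\gamma=(4d+1)/(d+1)$. By (5) and (6),

$$
N-dT^2\ge T^2(d+1)^2,\qquad 0\le Q-T^2\le T(d+1)(d+4+\gamma j),
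$$

$$
F-dT^2\ge(d+8)j^2+(d^2+6d+20)j+2d^2+7d+14 .
$$

Subtracting $(d+4+\gamma j)^2$ from the last right-hand side leaves

$$
\frac{d(d-3)^2+7}{(d+1)^2}\,j^2+\frac{(d-2)^2(d+3)}{d+1}\,j+(d-2)(d+1)\ge0 .
$$

Thus $(F-dT^2)(N-dT^2)\ge(Q-T^2)^2$, and both factors are positive. This is the third inequality. ∎

### A.5 Proof of Theorem 1

The formulas for $\eta^*$ and $\ell_{\rm GD}$ follow from Appendix A.3. Let $r=y-\eta^*f$ and $\mu=\overline{T^2}/(dD)$. We first prove that

$$
0<\rho:=-\frac{\langle r,g\rangle}{d^2-1}<\eta^*d\mu .\tag{8}
$$

Since $-D\langle r,g\rangle=\eta^*\big(\overline Q-\overline{Y'}\,\overline F/\overline Y\big)$, this amounts to

$$
0<\overline Q-\overline{Y'}\,\overline F/\overline Y<(d^2-1)\overline{T^2}.
$$

**Lower bound.** We have $F=Y+2(T\nu d+4b)$ and $Q=Y'+2T((d+1)\nu+a')$. Since $a>T$,

$$
\begin{aligned}
\frac{\overline Y\,\overline Q-\overline{Y'}\,\overline F}{2(d+1)(d+2)}
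&=(d\overline T+\overline a)\Big(\overline{T\nu}+\frac{\overline{Ta'}}{d+1}\Big)-\overline T\big(d\,\overline{T\nu}+4\overline b\big)\\
&>\big(\overline a\;\overline{T\nu}-2\overline T\,\overline b\big)+\overline T\big(\overline{Ta'}-2\overline b\big).
\end{aligned}
$$

The second term is nonnegative by (7). For the first, note that $\overline a/\overline T$ and $2\overline b/\overline{T\nu}$ are weighted means of $(m_k)_{k\le T_{\max}}$, with weights $\overline{\mathbf 1_{T\ge k}}$ and $\overline{(T-k)_+}$. The ratio of the second weight to the first is $T_{\max}/2$ for $k=1$ and $(T_{\max}-k)/2$ for $k\ge2$. This ratio decreases in $k$, while $m_k$ is nondecreasing. Chebyshev's sum inequality gives $2\overline b/\overline{T\nu}\le\overline a/\overline T$, so the first term is nonnegative too.

**Upper bound.** As $a\le Td$, we have $Y'\ge\frac{d+1}{2d}Y$. It suffices to show that $Q-\frac{d+1}{2d}F<(d^2-1)T^2$ for each $T\ge2$.

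For $d=2$, $Q=10T^2$ and $F=12T^2-4\nu$, so the left-hand side is $T^2+3\nu<3T^2$. For $d\ge3$, (7) and $T\le T^2/2$ give

$$
Q-\frac{d+1}{2d}F\le\frac{T(d+1)(d+2T)}2+2(Ta'-2b)<\frac{d^2+7d+2}4\,T^2\le(d^2-1)T^2 .
$$

This proves (8).

**Optimality among rank-one matrices.** The linear form $X\mapsto\langle r,\Phi(X)\rangle$ is invariant under changes of basis. It thus depends only on the orthogonal projection of $X$ onto $\operatorname{span}(J,K)$. It vanishes at $J$, and $K-J/d$ is orthogonal to $J$ with squared norm $d^2-1$.

Let $X_{ij,kl}=B_{ij}A_{kl}$. Write $B=xI/\sqrt d+B_0$ and $A=x'I/\sqrt d+A_0$, with $A_0$ and $B_0$ traceless. The previous observations give

$$
\langle r,\Phi(X)\rangle=-\rho\operatorname{tr}(B_0A_0).
$$

Set $\zeta=|A_0||B_0|$, so that $|\operatorname{tr}(B_0A_0)|\le\zeta$. We have

$$
\begin{aligned}
|X-\eta^*J|^2&=|xx'-\eta^*d|^2+|x|^2|A_0|^2+|x'|^2|B_0|^2+\zeta^2\\
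&\ge(|xx'|-\eta^*d)^2+2|xx'|\zeta+\zeta^2\\
&=(|xx'|+\zeta-\eta^*d)^2+2\eta^*d\zeta\ \ge\ 2\eta^*d\zeta .
\end{aligned}
$$

Expanding the loss around $\eta^*J$ and using Lemma 2,

$$
\|y-\Phi(X)\|^2-\ell_{\rm GD}\ge\mu|X-\eta^*J|^2-2\rho\zeta\ge\Big(\mu-\frac{\rho}{\eta^*d}\Big)|X-\eta^*J|^2 .
$$

The constant is positive by (8). So $\eta^*J$ is the unique minimizer of rank at most one, and its two factors are multiples of $I$. Lemma 1 gives the characterization of $\theta$.

**Limits.** As $T\to\infty$, $a\sim dT$ and $b\sim dT^2/2$. Hence

$$
(Y,Y')\sim T(d+2)\,(2d,\ d+1),\qquad (F,Q,N)\sim T^2\,\big(6d,\ 4d+2,\ (d+1)(d+2)\big).
$$

The stated limits follow from $\overline T\sim T_{\max}/2$ and $\overline{T^2}\sim T_{\max}^2/3$. ∎

### A.6 Proof of Theorem 2

By Lemma 2, $X\mapsto\|y-\Phi(X)\|^2$ is strongly convex. By Proposition 1, its unique minimizer is $X^\star=\alpha J+\beta K$, where

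$$
\begin{pmatrix}\overline F&\overline Q\\\overline Q&\overline N\end{pmatrix}\begin{pmatrix}\alpha\\\beta\end{pmatrix}=\begin{pmatrix}\overline Y\\\overline{Y'}\end{pmatrix}.\tag{9}
$$

The matrix in (9) is positive definite. So $\beta$ has the sign of $\overline F\,\overline{Y'}-\overline Q\,\overline Y$, which is negative by (8). Also $N-Q=T(d(d+1)\nu-2a')\ge0$ by (6). The second equation gives $\alpha\overline Q>-\beta\overline N$, and hence $\alpha>-\beta>0$.

As operators on $d\times d$ matrices, $K$ is transposition and $J$ is $V\mapsto(\operatorname{tr}V)I$. The eigenvalues of $X^\star$ are therefore $\alpha d+\beta$ and $\pm\beta$. None vanishes, so $X^\star$ has rank $d^2$.

Let $H<d^2$. The matrices of rank at most $H$ form a closed set, so $\ell_H$ is attained at some $X\ne X^\star$. The gradient at $X$ is nonzero, so changing a single entry of $X$ can strictly lower the loss. This raises the rank by at most one, and thus $\ell_{H+1}<\ell_H$.

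Finally, $\ell_{d^2}=1-(\alpha\overline Y+\beta\overline{Y'})/D$. Inserting the asymptotics of Appendix A.5 into (9) gives

$$
1-\ell_{d^2}\to\frac34\cdot\frac{(d+2)(2d+1)}{3d^2+4d+2},
$$

which is the stated limit. ∎

### A.7 Proof of Theorem 3

The loss of a linear combination of $f$ and $g$ depends only on the law of $(u_k)$. By Lemma 3, $\eta^*$ and $\ell_{\rm GD}$ are as in Theorem 1, and the upper bound is immediate.

For the lower bound, we condition on $s_1$ and assume that $s_1=e$ is fixed. Write $q=s_T$ and $\Lambda=1+T_{\max}/d$. Below, $c,C>0$ are absolute constants that may change from line to line. Since $\ell_{\rm GD}\le1$, we may assume that $d$ exceeds any given absolute constant.

**Step 1: symmetry.** Lemma 1 applies, and we may average $X$ over the stabilizer $U(d-1)$ of $e$. Split each of the four indices of $X$ along $\mathbb Ce\oplus e^\perp$. By the first fundamental theorem, an invariant $X$ is a combination of seven tensors, in which each index is either paired with another or contracted with $e$. The projection of $y$ onto the range of $\Phi$ is therefore a linear combination of

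$$
f,\quad \varphi:=(e^*q)Ge,\quad (\operatorname{tr}G)q,\quad (e^*Ge)q,\quad (e^*Gq)e,\quad (\operatorname{tr}G)(e^*q)e,\quad (e^*Ge)(e^*q)e .
$$

It has the form $\eta^*f+\Delta$, where $\Delta=xf+x'\varphi+v$, the scalars $x,x'$ are deterministic, and $v$ takes values in $\operatorname{span}(e,q)$. Let $\Pi$ be the random orthogonal projector onto this span.

**Step 2: upper bounds.** For $i\ne j+1$, consider

$$
|s_i^*Gs_j|^2=\sum_{t,t'=1}^Tu_{t-i}\,u_{j+1-t}\,u_{i-t'}\,u_{t'-j-1},\qquad f^*\varphi=\sum_{t,t'=1}^Tu_{T-1}\,u_{t-T-1}\,u_{t'-t}\,u_{2-t'} .
$$

In both sums, a nonempty proper subfamily of the four indices adds up to an affine function of $(t,t')$ that is not identically zero. So $\pi\ge2$ for at most $CT$ pairs $(t,t')$. The case $\pi=3$ requires two zero indices, which happens for at most four pairs. The case $\pi=4$ does not occur. By Lemma 3,

$$
\mathbb E|s_i^*Gs_j|^2+|\mathbb Ef^*\varphi|\le C\Big(\frac{T^2}{d^3}+\frac T{d^2}+\frac1d\Big)\le\frac{C\Lambda^2}d .\tag{10}
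$$

In $y^*\varphi=\sum_tu_{T-1}u_{t-T-1}u_{2-t}$, we have $\pi=2$ for $t=2$ and $\pi=1$ otherwise. Thus $|\langle y,\varphi\rangle|\le C\Lambda/d$.

Lemma 3 also gives $\mathbb E|u_{T-1}|^{16}\le Cd^{-8}$. Outside an event of probability at most $Cd^{-4}$, we therefore have $|e^*q|^2\le d^{-1/2}\le1/4$. In that case $|\Pi w|^2\le2(|e^*w|^2+|q^*w|^2)$ for all $w$. On the exceptional event, we use $|f|,|\varphi|\le T$. With (10), this yields

$$
\|\Pi y\|^2\le\frac Cd,\qquad \|\Pi f\|^2\le\frac{C\Lambda^2}d,\qquad \|\Pi\varphi\|^2\le\frac{C\Lambda^2}d\Big(\frac1{\sqrt d}+\frac1{T_{\max}}\Big).\tag{11}
$$

The term $1/T_{\max}$ accounts for $T=2$. There (10) does not apply to $q^*Ge$, and we use $\mathbb E|\varphi|^2\le4\,\mathbb E|u_1|^2=4/d$ instead.

**Step 3: lower bounds.** From $F\ge Td(d+2T)$ we get $\|f\|^2\ge cT_{\max}\Lambda/d$. Since $\langle f,y\rangle\le2T_{\max}/d$, it follows that $\eta^*\le C/\Lambda$.

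Let $h=s_2^*Ge=\sum_{t=1}^T|u_{t-2}|^2$, so that $|\varphi|\ge|u_{T-1}|\,h$. By the Cauchy–Schwarz inequality and Lemma 3,

$$
\mathbb E|\varphi|^2\ge\frac{\big(\mathbb E|u_{T-1}|^2h\big)^2}{\mathbb E|u_{T-1}|^2}\ge\frac d2\Big(\frac1d+\frac{T-1}{2d^2}\Big)^2 .
$$

Hence $\|\varphi\|^2\ge c\Lambda^2/d$.

**Step 4: long contexts.** By Steps 2 and 3, the three ratios

$$
\frac{\|\Pi f\|^2}{\|f\|^2},\qquad \frac{\|\Pi\varphi\|^2}{\|\varphi\|^2},\qquad \frac{|\langle f,\varphi\rangle|^2}{\|f\|^2\|\varphi\|^2}
$$

are at most $C(d^{-1/2}+T_{\max}^{-1})$. Choose an absolute $n_0$ such that they are at most $1/16$ when $d,T_{\max}\ge n_0$. The three summands of $\Delta$ then have pairwise correlations at most $1/4$, so

$$
\|\Delta\|^2\ge\tfrac12\big(\|xf\|^2+\|x'\varphi\|^2+\|v\|^2\big).
$$

The residual $r=y-\eta^*f$ satisfies $\langle r,f\rangle=0$. By Steps 2 and 3, it also satisfies $\|\Pi r\|\le C/\sqrt d$ and $|\langle r,\varphi\rangle|\le C\Lambda/d\le C\|\varphi\|/\sqrt d$. Thus $|\langle r,\Delta\rangle|\le C\|\Delta\|/\sqrt d$, and

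$$
\ell_H\ge\|r-\Delta\|^2\ge\ell_{\rm GD}-\frac{2C\|\Delta\|}{\sqrt d}+\|\Delta\|^2\ge\ell_{\rm GD}-\frac{C^2}d .
$$

**Step 5: short contexts.** Suppose $T_{\max}<n_0$. All seven vectors of Step 1 lie in $\operatorname{span}(s_1,\dots,s_T)$. By Markov's inequality, with probability at least $1-C/d$ we have $|u_k|\le1/(2n_0)$ for all $1\le k\le n_0$. The Gram matrix of $s_1,\dots,s_T$ is then at least $I/2$, so the projection of $y$ onto their span has squared norm at most $2\sum_{k=1}^T|u_k|^2$. Hence $\ell_H\ge1-C/d\ge\ell_{\rm GD}-C/d$.

**Step 6: distance and sharpness.** We return to a general $s_1$, and let $C$ be the constant in the lower bound. If $\ell(\theta)\le\ell_{\rm GD}$, the midpoint of $\mathcal T_\theta$ and $\eta^*f$ is a model with $H+1$ heads. The parallelogram identity gives

$$
\tfrac14\|\mathcal T_\theta-\eta^*f\|^2\le\tfrac12\big(\ell(\theta)+\ell_{\rm GD}\big)-\ell_{H+1}\le C/d .
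$$

The predictor $\alpha f+\beta g$ of Theorem 2 has the same loss for every law of $s_1$. As $T_{\max}\to\infty$, its gain over $\ell_{\rm GD}$ tends to

$$
\frac{(d-1)(d+2)}{4(d+1)(3d^2+4d+2)},
$$

which is equivalent to $1/(12d)$ for large $d$. This gain also equals $\|\alpha f+\beta g-\eta^*f\|^2$, so the order $1/d$ is sharp in both bounds. ∎

### A.8 Proof of Proposition 2

Fix $T$ and apply the averaging arguments of Appendices A.1 and A.2 to each index $t$. Any output averages to a linear combination of the vectors $s_ts_{t-1}^*s_T=u_{T+1-t}s_t$ and $(s_{t-1}^*s_t)s_T=u_1s_T$. The second vector is the case $t=T$ of the first. The best output is therefore $\sum_{k=1}^Tp_ku_ks_{T+1-k}$, where $p$ solves the stated normal equations. These have a real solution. One head with $A_3=B_1=I$ realizes the solutions for all $T$ at once.

For the lower bound, let $r_0=1$, $r_k=-p_k$ for $1\le k\le T$, and $r_k=0$ for all other $k\in\mathbb Z$. Let $R(z)=\sum_kr_kz^k$ and $R_{ij}=R(\lambda_i/\lambda_j)$, where the $\lambda_i$ are the eigenvalues of $W$.

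The squared moduli of the coordinates of $s_1$ in the eigenbasis are distributed as $\gamma_j/\sum_i\gamma_i$. Here the $\gamma_j$ are independent standard exponential variables, independent of $\lambda$. The sum $\sum_i\gamma_i$ is independent of these ratios and has third moment $D$. The error $L$ at position $T$ therefore satisfies

$$
DL=\mathbb E\sum_j\gamma_j\Big|\sum_i\gamma_iR_{ij}\Big|^2=\mathbb E\sum_j\Big[\sum_{i\ne j}|R_{ij}|^2+2|R(1)|^2+\Big|2R(1)+\sum_{i\ne j}R_{ij}\Big|^2\Big].
$$

The second equality holds because $\gamma_j$ has mean $2$ and variance $2$ under the law weighted by $\gamma_j$.

We have $\mathbb E\sum_{i\ne j}(\lambda_i/\lambda_j)^k=\mathbb E|\tau_k|^2-d=d^2\mathbf 1_{k=0}-(d-|k|)_+$, where the sum is over ordered pairs. Also $\sum_k(d-|k|)_+=d^2$. Applying Jensen's inequality to the last term, we obtain

$$
DL\ge\mathcal E+2d|R(1)|^2+d\,\Big|2R(1)+d-\frac\sigma d\Big|^2,\tag{12}
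$$

where

$$
\mathcal E=\sum_{k<l}(d-l+k)_+|r_k-r_l|^2,\qquad \sigma=\sum_{l=0}^{d-1}(d-l)r_l .
$$

Keeping only the pairs with $k<0\le l\le d-2$ and the pair $(d-2,d-1)$ gives

$$
\mathcal E\ge\sum_{l=0}^{d-2}\binom{d-l}2|r_l|^2+|r_{d-1}-r_{d-2}|^2 .
$$

Write $\sigma=\sum_{l=0}^{d-3}(d-l)r_l+3r_{d-2}+(r_{d-1}-r_{d-2})$. The Cauchy–Schwarz inequality gives $|\sigma|^2\le(3(d-2)+9+1)\,\mathcal E=(3d+4)\,\mathcal E$. Applying it again to $d=(2R(1)+d-\sigma/d)-2R(1)+\sigma/d$, and using (12),

$$
d^2\le\Big(\frac1d+\frac2d+\frac{3d+4}{d^2}\Big)DL .
$$

This is the stated bound. It increases with $d$ and equals $1/24$ at $d=2$. ∎

### A.9 Proof of Proposition 3

Replacing $W$ by $zW$ multiplies the term of index $t$ in (3) by $z^{2t-T}$. Averaging over $z$ leaves only the term $t=T$. Averaging over $U$ then leaves two pairings, both equal to $(s_{T-1}^*s_T)s_T=u_1s_T$. So no model does better than the best multiple of $u_1s_T$.

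The vector $u_1s_T$ is the orthogonal projection of $s_{T+1}$ onto $\mathbb Cs_T$. The best coefficient is therefore $1$, and the loss is $1-\mathbb E|u_1|^2$. One head with $A=B=I$ and $P_{T-1,t}=\mathbf 1_{t=T}$ attains it. Under the rotated and Haar laws, $\mathbb E|u_1|^2=1/d$ by Appendix A.2 and Lemma 3. ∎
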